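# Asymptotic normality of the directed mutual information: a short proof and a corrected statement

Claude

*Autonomous unpublished manuscript*

**Summary.** The directed mutual information ($DMI$) of Purkayastha and Song measures predictive asymmetry between two variables. Inference for it rests on a central limit theorem under data splitting. We derive this limit from one exact identity and the variance bound for a sample mean. The theorem as printed has contradictory hypotheses, and its conclusion fails if they are simply dropped, so we prove a corrected statement. It covers all uniformly consistent density estimators and says exactly when the limit may be centered at the true value. We then verify the conditions from first principles for a reflected self-consistent estimator, with unknown margins and an equal split. Counterexamples account for each correction.

**Key words:** Copula entropy; Data splitting; Kullback–Leibler divergence; Ranks; Self-consistent density estimation.

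## 1. Introduction

Most measures of association cannot say which of two variables is the better predictor of the other. Purkayastha and Song (2022), henceforth PS, address this by weighting the mutual information with a ratio of exponentiated entropies. Their main result, Theorems 3 and 4 of their paper, asserts asymptotic normality of data-splitting estimators of the resulting coefficient $DMI$ and of its contrast $\Delta$.

In this paper we give a short route to that limit. Let $\hat p$ estimate a density $p$ from one part of the data, and let $M$ denote averaging over the other part, of size $m$. Put $r=\log(\hat p/p)$ and $K_p=-\int rp$. Then

$$
M\log\hat p=M\log p-K_p+\Big(Mr-\int rp\Big).\tag{1}
$$

The first term obeys the classical central limit theorem. The second, a Kullback–Leibler divergence, is the bias. For independent observations the third has conditional mean zero and standard deviation at most $\sup|r|/\sqrt m$, so uniform consistency makes it negligible.

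The statement in PS needs repair, because its hypotheses are inconsistent in two ways. First, a set of frequencies $A_n\subset\mathbb R^d$ must have volume $o(\sqrt n)$ while the volume of its complement tends to zero. Second, each density must have an integrable Fourier transform and be bounded away from zero on its support. It would then be continuous on $\mathbb R^d$ and omit an interval of values $(0,\epsilon)$, which is impossible for a density.

The printed theorems are therefore vacuously true, but we do not offer that as a proof. We prove their conclusion for smooth densities bounded away from zero, with three corrections:

1. The density estimator is reflected at the boundary and given an explicit frequency cutoff.
2. Centering at the true value requires a condition on the two sample sizes, which the equal split suggested by PS satisfies.
3. The asymptotic variance includes covariance terms that PS set to zero.

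The tools are standard. Data-splitting entropy estimators go back to Györfi and van der Meulen (1987). The closest general limit theorem we know is that of Kandasamy et al. (2015), who use a von Mises expansion and quote rates for kernel estimators. Conditioning on the first split is the same step as in their work and in Chernozhukov et al. (2018). Li (2026, Lemma 3.1) identifies the conditional bias of a split-sample mutual information estimator as a difference of Kullback–Leibler divergences. Our treatment of ranks is a quantitative form of the linearization of Ruymgaart, Shorack and van Zwet (1972), obtained by the projection method of Hoeffding (1948). Purkayastha and Song (2023) state a related cross-fitted limit theorem, under the same incompatible assumptions as PS.

Section 2 recalls the coefficients and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 compares the proofs. The Appendix proves the theorems without using any result of PS.

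## 2. Directed Mutual Information ($DMI$)

***Copula and marginal entropies.*** Let $X$ and $Y$ have densities $f_X,f_Y$ and distribution functions $F_X,F_Y$. The copula density $c$ is the density of $Z=(U,V)=(F_X(X),F_Y(Y))$. The mutual information and the two entropies form the vector

$$
\theta=(MI,H(X),H(Y))=E\,\ell(X,Y),\qquad \ell(X,Y)=\big(\log c(Z),-\log f_X(X),-\log f_Y(Y)\big).
$$

***Entropy ratio and directed mutual information.*** Since $H(X|Y)-H(Y|X)=H(X)-H(Y)$, the entropy ratio $ER(X|Y)$ of PS equals $\rho=e^{H(X)}/\{e^{H(X)}+e^{H(Y)}\}$. Their coefficients are

$$
DMI(X|Y)=\rho\,MI,\qquad DMI(Y|X)=(1-\rho)MI,\qquad \Delta=(2\rho-1)MI.\tag{2}
$$

Each is a smooth function of $\theta$. We write $g(\theta)$ for either $DMI(X|Y)$ or $\Delta$, and put $\sigma_g^2=\operatorname{Var}\{\nabla g(\theta)\cdot\ell(X,Y)\}$. Explicitly,

$$
\begin{aligned}
\sigma^2_{DMI}&=\operatorname{Var}\Big\{\rho\log c(Z)+\rho(1-\rho)MI\,\log\frac{f_Y(Y)}{f_X(X)}\Big\},\\
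\sigma^2_{\Delta}&=\operatorname{Var}\Big\{(2\rho-1)\log c(Z)+2\rho(1-\rho)MI\,\log\frac{f_Y(Y)}{f_X(X)}\Big\}.
\end{aligned}\tag{3}
$$

## 3. Estimation and inference for $DMI$ and $\Delta$

We write $\|h\|_\infty$ for the supremum of $|h|$ on the relevant support, and $\|h\|_{C^2}$ for the largest such norm among $h$ and its derivatives of order at most two. For a random variable, $\|R\|_2=(E|R|^2)^{1/2}$. Constants in $\lesssim$ depend only on the law of $(X,Y)$. An average or integral involving the logarithm of a nonpositive number is set to zero.

The data $(X_j,Y_j)$ are independent copies of $(X,Y)$. The *ranks* of a sample are $\hat Z_j=(\hat F_X(X_j),\hat F_Y(Y_j))$, formed from its empirical distribution functions. We take the distributional assumption of PS in the following form.

**(A)** The supports of $f_X$ and $f_Y$ are compact intervals, and that of $c$ is $[0,1]^2$. Each density is positive and smooth on its closed support. Four continuous derivatives suffice.

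***The self-consistent density estimator.*** Let $p$ be one of $f_X,f_Y,c$, and let $W_1,\dots,W_n$ be the corresponding observations $X_j$, $Y_j$ or $\hat Z_j$. After an affine rescaling, $p$ is supported on $[0,1]^d$ with $d\in\{1,2\}$. Remark 2 handles unknown endpoints. For $k\in\mathbb Z^d$, put $|k|=\max_i|k_i|$ and

$$
e_k(x)=\prod_{i=1}^d\cos(\pi k_ix_i),\qquad \phi(k)=\int e_kp,\qquad \mathcal C(k)=\frac1n\sum_{j=1}^ne_k(W_j).
$$

Thus $\mathcal C(k)$ is the empirical characteristic function, at frequency $\pi k$, of the sample symmetrized by reflection in each coordinate. The self-consistent estimator (SCE) with integer cutoff $T$ is

$$
\hat p=\sum_{|k|\le T}\kappa(k)\,\mathcal C(k)\,e_k,\qquad
\kappa=\frac{n}{2(n-1)}\left[1+\sqrt{1-\frac{4(n-1)}{n^2|\mathcal C|^2}}\right],\tag{4}
$$

where $\kappa=0$ if $|\mathcal C|^2<4(n-1)/n^2$. The multiplier $\kappa$ is the one used by PS. It is due to Bernacchia and Pigolotti (2011), who also suggest Fourier series for bounded intervals. Reflection for copula densities goes back to Gijbels and Mielniczuk (1990).

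**Theorem 1.** *Assume (A), and let $T\to\infty$ with $T^2/\sqrt n\to0$. For each of the three densities,*

$$
\|\hat p-p\|_\infty=o_P(1),\qquad \|\log\hat p\|_{C^2}=O_P(T^2),\qquad K_p=O_P(T^2/n+T^{-3}).
$$

In two dimensions the cutoff admits of order $T^2$ frequencies, so $T^2/\sqrt n\to0$ corresponds to the volume condition of PS on $A_n$.

***Asymptotic behavior of $\widehat{DMI}$ and $\hat\Delta$.*** Divide the data into parts $\mathcal D_1$ and $\mathcal D_2$ of sizes $n_1$ and $n_2$. Estimate the densities from $\mathcal D_1$, let $M$ average over $\mathcal D_2$, and set

$$
\hat\theta=\big(\widehat{MI},\hat H(X),\hat H(Y)\big)=\big(M\log\hat c,\,-M\log\hat f_X,\,-M\log\hat f_Y\big).
$$

The estimators $\widehat{DMI}(X|Y)$ and $\hat\Delta$ are the corresponding values $g(\hat\theta)$. PS define $\widehat{MI}$ through ranks, but their proof treats these as the independent vectors $Z_j$. We cover both versions, with ranks computed within each part. Put

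$$
\tilde\theta=\theta+(-K_c,K_{f_X},K_{f_Y}),\qquad b_g=g(\tilde\theta)-g(\theta).
$$

**Theorem 2.** *Let $c,f_X,f_Y$ be bounded away from zero and infinity on their supports. Let $\hat c,\hat f_X,\hat f_Y$ be any estimators based on $\mathcal D_1$ that converge to them in probability, uniformly on these supports. If ranks are used in $\mathcal D_2$, assume also that $c$ is as in (A) and $\|\log\hat c\|_{C^2}=o_P(\sqrt{n_2})$. Then, as $n_1\wedge n_2\to\infty$,*

$$
\sqrt{n_2}\,\{g(\hat\theta)-g(\theta)-b_g\}\xrightarrow{\mathcal D}N(0,\sigma_g^2).
$$

*The same limit holds without $b_g$ if and only if $\sqrt{n_2}\,b_g\to0$ in probability.*

Together these results give the corrected form of Theorems 3 and 4 of PS.

**Theorem 3.** *Assume (A), and use the SCE (4) with ranks. Suppose that, as $n_1\wedge n_2\to\infty$,*

$$
T^2/\sqrt{n_1\wedge n_2}\to0,\qquad \sqrt{n_2}\,(T^2/n_1+T^{-3})\to0.\tag{5}
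$$

*Then*

$$
\sqrt{n_2}\,\{\widehat{DMI}(X|Y)-DMI(X|Y)\}\xrightarrow{\mathcal D}N(0,\sigma^2_{DMI}),\qquad
\sqrt{n_2}\,(\hat\Delta-\Delta)\xrightarrow{\mathcal D}N(0,\sigma^2_\Delta).\tag{6}
$$

*The choice $T=\lfloor(n_1\wedge n_2)^{1/5}\rfloor$ satisfies (5) whenever $n_2=o(n_1^{6/5})$. This includes every split in fixed proportions.*

**Remark 1.** The assumption $MI\ne0$ of PS is not needed, provided $N(0,0)$ is read as a point mass.

## 4. Counterexamples

Nothing in this section is needed for Theorems 1–3. For $0<|\alpha|<1$, take

$$
c(u,v)=1+\alpha(1-2u)(1-2v),\qquad f_X(x)=f_Y(x)=f(x)=\tfrac12+x\quad(0\le x\le1).
$$

Then (A) holds, $MI>0$ and $\rho=1/2$. The pair $(X,Y)$ is exchangeable, and we estimate both margins by the same rule. Hence $\widehat{DMI}(X|Y)$ and $\widehat{DMI}(Y|X)$ have the same law. Their sum is $\widehat{MI}$, so (6) requires $\sqrt{n_2}(\widehat{MI}-MI)$ to be bounded in probability.

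***I: Omitting the reflection.*** Let $n_1=n_2=m$, $T\to\infty$ and $T^2/\sqrt m\to0$. Consider the whole-plane estimator of PS with a square cutoff,

$$
\hat c(z)=(2\pi)^{-2}\int_{[-T,T]^2}\kappa(t)\mathcal C(t)e^{-it\cdot z}\,dt,\qquad \mathcal C(t)=\frac1m\sum_{j\in\mathcal D_1}e^{it\cdot\hat Z_j}.
$$

Let $\Pi$ be the projection of $L^2(\mathbb R^2)$ onto these frequencies, and let $\chi$ be the indicator of $[0,1]^2$. The proof of (9) below applies to $e^{it\cdot z}$, so Plancherel's theorem gives $\int(\hat c-\Pi c)^2=O_P(T^2/m)$. Under $u\mapsto1-u$, the function $c-\chi$ is odd and $\Pi\chi$ is even. Therefore

$$
\int\chi\,\Pi c=\int\chi\,\Pi\chi=\Big\{\frac1{2\pi}\int_{-T}^T\frac{4\sin^2(t/2)}{t^2}\,dt\Big\}^2=1-\frac{4/\pi+o(1)}{T}.
$$

The Cauchy–Schwarz inequality in frequency gives $\|\hat c\|_\infty=O_P(T)$ and $\|\hat c\|_{C^2}=O_P(T^3)$. Whenever the logarithms exist, $\log x\le x-1$ and Lemma 1 of the Appendix yield

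$$
\widehat{MI}\le M\log c+M(\hat c/c)-1=MI-\frac{4/\pi+o(1)}{T}+O_P\Big(\frac T{\sqrt m}+\frac{T^3}m\Big).
$$

The last term is $o_P(1/T)$. When the logarithms do not exist, $\widehat{MI}=0<MI$. Hence $\sqrt m(\widehat{MI}-MI)\to-\infty$ in probability, and (6) fails.

The filter chosen in the appendix of PS is the connected set of above-threshold frequencies around zero. It also fails under (A). For a margin uniform on $[0,1]$ we have $E|\mathcal C(2\pi)|^2=1/n$. By Markov's inequality, $\pm2\pi$ fall below the threshold with probability at least $1/2$. The filter then lies in $[-2\pi,2\pi]$, so the estimator is not consistent in $L^2$.

***II: Unrestricted sample sizes.*** Use the SCE (4) with any $T\to\infty$ satisfying the first condition in (5). The biases of the two directed coefficients add to $-K_c$. By Theorem 2 and symmetry, (6) therefore forces $\sqrt{n_2}K_c\to0$ in probability.

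For odd $j$ we have $\phi(j,1)=16\alpha/(\pi^4j^2)$. Also $x-1-\log x\ge(x-1)^2/4$ on $[1/2,2]$. So, with probability tending to one, the identity in (10) gives

$$
K_c\gtrsim\int(\hat c-c)^2\ge\sum_{j>T}\phi(j,1)^2\gtrsim T^{-3}.
$$

Thus (6) requires $\sqrt{n_2}\,T^{-3}\to0$. Since $T^4=o(n_1)$, it fails for every such cutoff when $n_2\ge n_1^{3/2}$. In PS, the term $K_c$ is lost when the remainder of the linearized logarithm is discarded.

***III: The diagonal covariance matrix.*** PS take the coordinates of $\ell$ to be uncorrelated. In our example, with $F$ the distribution function of $f$,

$$
\operatorname{Cov}\{\log f(X),\log f(Y)\}=\alpha J^2,\qquad J=\int_0^1(1-2u)\log f\{F^{-1}(u)\}\,du.
$$

Here $J\neq0$ because $f$ is strictly increasing. By (3),

$$
\sigma_\Delta^2=\tfrac12MI^2\,[\operatorname{Var}\{\log f(X)\}-\alpha J^2].
$$

The formula of PS omits the term $-\alpha J^2$. For $\alpha<0$ it understates the variance under the null hypothesis $\Delta=0$.

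## 5. Discussion

The proof in PS linearizes the logarithm, computes the mean and variance of the linear term, and invokes an external result on integrated squared error. Its consistency step uses a uniform law for the empirical characteristic function on growing sets.

Here identity (1) replaces the linearization, and it also removes the need for a von Mises expansion. One second-moment bound per frequency replaces both external results. In the setting that PS analyze, where the $Z_j$ are observed, Lemma 1 can be skipped and the limit theorem is the short argument of Section A.3.

Some matters are left open. We have not determined the largest admissible order of $n_2$, which lies between $n_1^{6/5}$ and $n_1^{3/2}$ for the cutoffs considered. Theorem 3 treats only the supports in (A). The almost sure consistency statements of PS are not needed for inference, and we have not reproved them.

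## Appendix

### A.1 Averages over ranks

Let $M$ average over $m$ observations associated with a density $p$. We use the bound

$$
\Big\|Mh-\int hp\Big\|_2\lesssim\frac{\|h\|_\infty}{\sqrt m}+\frac{\|h\|_{C^2}}{m}.\tag{7}
$$

For independent observations it holds without the last term, by the variance formula for a sample mean.

**Lemma 1.** *Let $c$ be as in (A), and let $M$ average over the ranks $\hat Z_1,\dots,\hat Z_m$. Then (7) holds with $p=c$ for all $h\in C^2([0,1]^2)$. Moreover,*

$$
\Big\|M\log c-\frac1m\sum_j\log c(Z_j)\Big\|_2\lesssim\frac1m.\tag{8}
$$

*Proof.* For $z'=(u',v')$ and $z=(u,v)$, define

$$
\xi(z',z)=\big(1\{u'\le u\}-u,\ 1\{v'\le v\}-v\big),\qquad w(z',z)=\nabla h(z)\cdot\xi(z',z),\qquad L(z')=E\,w(z',Z).
$$

The margins of $Z$ are uniform, so $E\,\xi(Z,z)=0$ and hence $E\,L(Z)=0$.

We have $\hat Z_j-Z_j=m^{-1}\sum_i\xi(Z_i,Z_j)$. Given $Z_j$, the terms with $i\ne j$ are independent, bounded and centered, so $E|\hat Z_j-Z_j|^4\lesssim m^{-2}$. Taylor's formula gives

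$$
Mh=\frac1m\sum_j\{h(Z_j)+L(Z_j)\}+\frac1{m^2}\sum_{i,j}\{w(Z_i,Z_j)-L(Z_i)\}+R,\qquad \|R\|_2\lesssim\frac{\|h\|_{C^2}}m.
$$

In the double sum, a term with $i\neq j$ has conditional mean zero given either $Z_i$ or $Z_j$. Two such terms are thus orthogonal unless they involve the same pair of indices. There are only $m$ diagonal terms, and every term is $\lesssim\|h\|_{C^2}$ in absolute value. So the normalized double sum obeys the same bound as $R$.

It remains to examine $L$. It is the sum of

$$
\int_0^1\!\!\int_0^1\partial_uh(u,v)\,\big[(1\{u'\le u\}-u)\,c(u,v)\big]\,du\,dv
$$

and the analogous term in $v$. The bracket is bounded and of bounded variation in $u$, uniformly in $u'$ and $v$. Integration by parts gives $\|L\|_\infty\lesssim\|h\|_\infty$, which proves (7).

For $h=\log c$, the integrand is $(1\{u'\le u\}-u)\,\partial_uc(u,v)$. Its integral in $v$ vanishes because $\int_0^1c(u,v)\,dv=1$ for all $u$. The other term vanishes likewise, so $L=0$ and (8) follows. ∎

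### A.2 Proof of Theorem 1

Put $\tau=2\sqrt{n-1}/n$. On $\tau\le|\mathcal C|\le1$, the multiplier $\kappa$ increases with $|\mathcal C|$ and equals $1$ at $|\mathcal C|=1$. Thus, by an elementary inequality also used in PS,

$$
1\ge\kappa\ge\sqrt{1-\tau^2/|\mathcal C|^2}\ge1-\tau/|\mathcal C|.
$$

Hence $|\kappa\mathcal C-\mathcal C|\le\tau$, which also holds below the threshold. For $|k|\le T$ we have $\|e_k\|_{C^2}\lesssim T^2\lesssim\sqrt n$, so (7) gives

$$
\|\kappa(k)\mathcal C(k)-\phi(k)\|_2\lesssim n^{-1/2}.\tag{9}
$$

Next integrate $\phi(k)$ by parts twice in each variable with $k_i\neq0$. The first boundary term vanishes because $\sin(\pi k_ix_i)=0$ at both endpoints. This gives $|\phi(k)|\lesssim\prod_i(1+|k_i|)^{-2}$, and so $p=\sum_k\phi(k)e_k$ uniformly.

Write $\hat p-p=\sum_k\delta_ke_k$ for the difference of the two series. Using (9) for $|k|\le T$ and the decay of $\phi$ for $|k|>T$, we obtain

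$$
E\sum_k|\delta_k|\lesssim\frac{T^2}{\sqrt n}+\frac1T\to0,\qquad E\sum_k\delta_k^2\lesssim\frac{T^2}n+\frac1{T^3}.
$$

The first sum bounds $\|\hat p-p\|_\infty$. In particular, $\hat p\ge p/2$ with probability tending to one, and we work on that event. The absolute coefficients of $\hat p$ have sum $O_P(1)$, so its derivatives of order $j$ are $O_P(T^j)$. The chain rule gives $\|\log\hat p\|_{C^2}=O_P(T^2)$.

Finally, $\int\hat p=\kappa(0)\mathcal C(0)=1$, and $0\le x-1-\log x\le(x-1)^2$ for $x\ge1/2$. With Parseval's identity, this yields

$$
0\le K_p=\int p\,\Big(\frac{\hat p}p-1-\log\frac{\hat p}p\Big)\lesssim\int(\hat p-p)^2=\sum_k\delta_k^2.\tag{10}
$$

The bound on $K_p$ follows. ∎

**Remark 2.** The endpoints of a marginal support need not be known. Rescale by the extremes of the fitting sample, and evaluate the cosine polynomial (4) wherever it is needed. Under (A) the extremes are within $O_P(1/n)$ of the endpoints. The coefficients $\mathcal C(k)$, $|k|\le T$, therefore change uniformly by $O_P(T/n)=o_P(n^{-1/2})$, and the bounds above persist in probability.

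The polynomial has derivative $O_P(T)$ on the whole line. Transforming back with the estimated endpoints instead of the true ones thus changes it by $O_P(T/n)$, uniformly on the support. Uniform consistency and $K_p=O_P(T^2/n+T^{-3})$ are preserved, and Theorem 3 uses nothing else about the marginal estimators.

### A.3 Proof of Theorems 2 and 3

*Proof of Theorem 2.* Put $m=n_2$. For each of the three densities, $r=\log(\hat p/p)$ satisfies $\|r\|_\infty=o_P(1)$. If ranks are used, then also $\|r\|_{C^2}=o_P(\sqrt m)$ for $p=c$.

Given $\mathcal D_1$, the function $r$ is fixed. By (7) and Chebyshev's inequality, the last term of (1) is $o_P(m^{-1/2})$. Hence (1), together with (8) in the case of ranks, gives

$$
\hat\theta-\tilde\theta=\frac1m\sum_{j\in\mathcal D_2}\{\ell(X_j,Y_j)-\theta\}+o_P(m^{-1/2}).
$$

Since $|K_p|\le\|r\|_\infty$, both $\tilde\theta$ and $\hat\theta$ tend to $\theta$ in probability. By the mean value theorem,

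$$
\sqrt m\,\{g(\hat\theta)-g(\theta)\}=S+\sqrt m\,b_g+o_P(1),\qquad S=\frac1{\sqrt m}\sum_{j\in\mathcal D_2}\nabla g(\theta)\cdot\{\ell(X_j,Y_j)-\theta\}.
$$

The summands of $S$ are independent, identically distributed, bounded and centered. So $S\xrightarrow{\mathcal D}N(0,\sigma_g^2)$, which is the first assertion.

The variables $S$ and $b_g$ depend on different parts of the data, so the characteristic function of $S+\sqrt m\,b_g$ factorizes. A normal characteristic function has no zeros. The sum therefore has the same limit as $S$ exactly when the characteristic function of $\sqrt m\,b_g$ tends to $1$, that is, when $\sqrt m\,b_g\to0$ in probability. ∎

*Proof of Theorem 3.* Condition (5) implies $T\to\infty$. Theorem 1 with $n=n_1$ supplies the hypotheses of Theorem 2, because $T^2=o(\sqrt{n_1\wedge n_2})$. It also gives $b_g=O_P(T^2/n_1+T^{-3})=o_P(n_2^{-1/2})$, and (6) follows.

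For $T=\lfloor(n_1\wedge n_2)^{1/5}\rfloor$, the two quantities in (5) are $\lesssim(n_1\wedge n_2)^{-1/10}$ and $\lesssim\sqrt{n_2}\,(n_1\wedge n_2)^{-3/5}$. Both tend to zero when $n_2=o(n_1^{6/5})$. ∎
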